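# Second-Order Developments of Convex Functions at Generic Minimizers: a Normal Form and a Sharp Growth Law

Claude

*Autonomous unpublished manuscript*

We study the remainder in the first-order development of an arbitrary finite-valued convex function $\varphi$ on $\mathbb R^N$, at the minimizer of $\varphi-\langle g,\cdot\rangle$. For almost every $g\in\operatorname{dom}\varphi^*$, we describe the limits of this remainder when its level sets are linearly rescaled to unit size. In suitable linear coordinates, each limit has the form $\frac12\langle Ay,y\rangle+\psi(w-q(y))$, with $A$ positive definite, $q$ quadratic and $\psi$ convex; here $y$ runs over the range $U$ of the Hessian of $\varphi^*$ at $g$. We also prove that, for almost every $g$, the remainder grows at most quadratically along $U$ up to a factor governed by an integral test. The test is sharp for $N\ge2$: a factor $\log^\alpha$ suffices for all $\varphi$ exactly when $\alpha>1$.

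*Keywords:* Conjugate functions, Alexandrov's theorem, VU-decomposition, generic properties, growth conditions.

*2020 Mathematics Subject Classification:* 26B25, 49J52, 52A41, 90C31.

## 1. Introduction

How much second-order structure does a convex function have at a minimizer, when the data are generic but the function is arbitrary? Let $\varphi:\mathbb R^N\to\mathbb R$ be convex, and consider the minimization of $\varphi-\langle g,\cdot\rangle$. By Alexandrov's theorem, $\varphi^*$ has a Hessian $H_g$ at almost every $g\in\operatorname{dom}\varphi^*$. The minimizer $x=\nabla\varphi^*(g)$ is then unique, and we set

$$D(k):=\varphi(x+k)-\varphi(x)-\langle g,k\rangle,\qquad U:=\operatorname{range}H_g,\qquad A:=(H_g|_U)^{-1}.\tag{1}$$

If $H_g$ is invertible, then $D(k)=\frac12\langle Ak,k\rangle+o(\|k\|^2)$. If not, conjugation only shows that $D(\sqrt t\,\cdot)/t$ epi-converges to $\frac12\langle A\cdot,\cdot\rangle$ on $U$ and to $+\infty$ elsewhere [17, Chapter 13]. This limit erases the behaviour of $\varphi$ across $U$. It does not even give a quadratic bound for $D$ on $U$.

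Lemaréchal and Sagastizábal [13] approached the singular case through the growth condition

$$\varphi(x+k)\le\varphi(x)+\varphi'(x;k)+C\|k\|^2\quad\text{for small }k.\tag{2}$$

Their tangential regularization led to the U-Lagrangian [12] and to fast tracks [16]; partial smoothness [14] is a parallel theory. The common picture is that of $y^2+|w-y^2/2|$. The function is smooth along a curved ridge, and has asymptotically the same profile across the ridge at each of its points.

This picture is generic for semialgebraic problems [3], [7]. For arbitrary convex functions, it is known that $g\in\operatorname{ri}\partial\varphi(x)$ for almost every $g$ [8], and that the singular sets are rectifiable of class $C^2$ [1]. However, generic minimizers can all fall in the null sets that rectifiability neglects. An example is $\frac12y^2+\gamma(w)$, where $\gamma'$ is a singular increasing homeomorphism of $\mathbb R$. This function has no kink, and yet $U$ is the $y$-axis for almost every $g$.

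Our main result, Theorem 4.4, is that the picture survives in the limit for every finite-valued convex function. Rescale $D$ linearly so that its level set at height $t$ has unit size, divide by $t$, and let $t\downarrow0$ along any sequence. For almost every $g\in\operatorname{dom}\varphi^*$, every limit has the form

$$\tfrac12\langle Ay,y\rangle+\psi\big(w-q(y)\big),\qquad y\in U,\tag{3}$$

in suitable linear coordinates $(y,w)$, with $q$ quadratic and $\psi$ convex. The proof rests on two further results. One strengthens the error term in Alexandrov's theorem (Theorem 4.1). The other says that $A$ depends affinely on the subgradient, as the Hessian of a Lagrangian does on the multipliers (Theorem 4.3).

The coordinates in (3) may depend on the sequence of scales, so we also ask what holds on the fixed subspace $U$. Let $\Lambda$ be positive and nonincreasing on $]0,1]$, and suppose that

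$$\int_0^1\frac{dt}{t\Lambda(t)}<+\infty.\tag{4}$$

Then, for almost every $g$, we have $D(k)\le\frac12\Lambda(D(k))\langle Ak,k\rangle$ for all small nonzero $k\in U$ (Corollary 3.3). For $N\ge2$, condition (4) is also necessary for this to hold for every $\varphi$ (Theorem 3.4). Thus the quadratic bound on $U$ that (2) would give is generic up to a logarithmic factor, and this factor cannot be removed.

Section 2 contains two geometric lemmas. Section 3 proves the growth law, and Section 4 the normal form.

We write $|E|$ for Lebesgue outer measure and $I_E$ for the indicator function of convex analysis. Throughout, $f$ is a closed convex function with $O:=\operatorname{int}\operatorname{dom}f\ne\emptyset$, and $f=\varphi^*$ whenever $\varphi$ appears. (If $\operatorname{dom}\varphi^*$ has empty interior, our statements about $\varphi$ are void.) We set

$$R_z(h):=f(z+h)-f(z)-\langle\nabla f(z),h\rangle,\qquad \Delta_hf(z):=f(z+h)+f(z-h)-2f(z),$$

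so that $D^*=R_g$. A point $z\in O$ is *regular* if $R_z(h)=\frac12\langle H_zh,h\rangle+o(\|h\|^2)$ for a symmetric matrix $H_z$.

## 2. On sections and faces of convex functions

We use four known facts.

**(A)** Almost every $z\in O$ is regular. At a regular point, the elements of $\partial f(z+h)$ equal $\nabla f(z)+H_zh+o(\|h\|)$, uniformly [2, Theorems 1.1 and 1.2].

**(M)** If $a,b$ are finite-valued convex functions and $X$ is a Borel set, then $|\partial(a+b)(X)|\ge|\partial a(X)|$. This follows from the superadditivity of Monge–Ampère measures [10, Chapter 2].

**(E)** Epi-convergence of closed proper convex functions is preserved by conjugation. It implies locally uniform convergence on the interior of the domain of the limit [17, Theorems 11.34 and 7.17].

**(N)** For almost every $g\in O$, the compact convex set $F(g):=\partial\varphi(\nabla f(g))$ contains $g$ in its relative interior [8].

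We call $F(g)$ the *face* of $g$. It is the set on which $f$ agrees with its tangent plane at $g$.

Fix a closed ball $Q\subset O$. For $w\in\operatorname{int}Q$ and $t>0$, consider the symmetric convex body

$$B(w,t):=\{e:\ w\pm e\in Q,\ \Delta_ef(w)\le t\}.$$

If $\ell$ is an affine minorant of $f$ with $\ell(w)=f(w)$, and $0<\kappa\le1$, convexity gives

$$0\le(f-\ell)(w+e)\le\Delta_ef(w)\le\kappa t\quad\text{for }e\in\kappa B(w,t).\tag{5}$$

These sets are a form of Macbeath regions, whose engulfing property goes back to [9]. Covering theorems for sections are proved in [5] for doubling Monge–Ampère measures. For Lebesgue measure, the following lemma needs no assumption on $f$.

**Lemma 2.1.** *Let $0<\kappa\le1/8$ and $0<\sigma\le1$. There is $C=C(N,\kappa,\sigma)\ge1$ such that, for every measurable set $G$, some open set $E$ with $|E|\le C|Q\setminus G|$ has the following property. If $z\notin E$ and $\sigma(w-z)\in B(w,t)$, there is $e$ with*

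$$w-e,\ w+e,\ w+2e\in G\cap Q,\qquad\Delta_ef(w)\le\kappa t,\qquad\Delta_ef(w+e)\le\kappa t.\tag{6}$$

*Proof.* Let $y\in w+\frac12B(w,t)$ and $e\in\frac12B(w,t)$. By (5), $\Delta_ef(y)\le2t$, and so $B(w,t)\subset4B(y,t)$. If $y\in w+\frac18B(w,t)$, it follows that $w\in y+\frac12B(y,t)$, and therefore also $B(y,t)\subset4B(w,t)$. Consequently, when $t'\le t$ and $w'+\frac18B(w',t')$ meets $w+\frac18B(w,t)$, we have

$$B(w',t')\subset16B(w,t).\tag{7}$$

Write $B=B(w,t)$, and call $(w,t)$ *bad* if $|(w+\kappa B)\setminus G|\ge\frac13|\frac\kappa2B|$. Let $E$ be the union of the sets $w+\frac2\sigma\operatorname{int}B$ over all bad pairs.

A compact subset of $E$ is covered by finitely many of these sets. Going through them by decreasing $t$, select a maximal subfamily for which the sets $w+\frac18B$ are disjoint. By (7), the corresponding sets $w+\frac{35}\sigma B$ cover the compact set. Hence $|E|\le3(70/\kappa\sigma)^N|Q\setminus G|$.

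If $z\notin E$ and $\sigma(w-z)\in B$, then $(w,t)$ is not bad. Each of the conditions $w-e\in G$, $w+e\in G$, $w+2e\in G$ therefore excludes less than a third of the vectors $e\in\frac\kappa2B$. Any remaining $e$ satisfies (6), by (5). ∎

The next lemma also follows from the disintegration theorem of Caravenna and Daneri [6]. We give a short direct proof.

**Lemma 2.2.** *If $Z\subset O$ has full measure in $O$, then $Z\cap F(g)$ is dense in $F(g)$ for almost every $g\in O$.*

*Proof.* We may assume that $Z$ is $\sigma$-compact. Take closed balls $Q,Q'\subset O$ with rational centres and radii, such that the concentric double $2Q$ lies in $O$. Let $X$ be the Borel set of those $x$ for which $\partial\varphi(x)$ meets $Q$ and $Q'$ but not $Z\cap2Q$.

Put $a:=(f+I_{Q'})^*$ and $b:=(f+I_Q)^*$. On $X$ we have $\partial a=\partial\varphi\cap Q'$ and $\partial b=\partial\varphi\cap Q$. Thus, for small $s>0$,

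$$\partial\big(sa+(1-s)b\big)(X)\subset2Q\setminus Z,$$

and (M) gives $|\partial a(X)|=0$.

The set $F(g)\cap O$ is dense in $F(g)$. So if $Z\cap F(g)$ is not dense in $F(g)$, then $g$ belongs to one of these countably many null sets $\partial a(X)$. ∎

## 3. On the growth of the remainder

### 3.1. Bounding the remainder at one level

The basic estimate is invariant under affine changes of variables, and its constant depends only on $N$. We use a contact-set argument, in the spirit of McMullen's rolling lemma [15] and of the Alexandrov–Bakelman–Pucci method. In place of the usual ball or paraboloid we take the logarithmic Laplace transform of $f$ itself, a device familiar from the entropic barrier [4].

**Proposition 3.1.** *Let $\Omega\subset O$ be a convex body and let $t,\lambda>0$. For all $z\in\Omega$ outside a set of measure at most $10N(N+1)^2|\Omega|/\lambda$, the function $f$ is differentiable at $z$ and*

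$$z+h\in\Omega,\quad R_z(h)\le t,\quad|s|\le1/\lambda\quad\Longrightarrow\quad R_z(sh)\le\lambda s^2t.\tag{8}$$

*Proof.* Put $\theta:=10(N+1)^2/\lambda$; we may assume $\theta<1$. Let $b:=(f+I_\Omega)^*$ and

$$P(x):=t\log\int_\Omega\exp\frac{\langle x,\zeta\rangle-f(\zeta)}t\,d\zeta.$$

The function $P$ is smooth and convex, and $P\le b+t\log|\Omega|$. Set $a:=b-\theta P$. For each $y\in(1-\theta)\operatorname{int}\Omega$, the function $a-\langle y,\cdot\rangle$ is coercive. Its minimizers $x$ lie in the closed set $X:=\{a=a^{**}\}$ and satisfy $y\in\partial a^{**}(x)$. By (M),

$$|\partial(a^{**}+\theta P)(X)|\ge(1-\theta)^N|\Omega|\ge(1-N\theta)|\Omega|.$$

Let $z\in\partial(a^{**}+\theta P)(x)$ with $x\in X$. For all $k$,

$$b(x+k)-b(x)-\langle z,k\rangle\ge\theta\,\Pi(k),\qquad\Pi(k):=P(x+k)-P(x)-\langle\nabla P(x),k\rangle\ge0.$$

In particular $z\in\partial b(x)\subset\Omega$. After discarding a null set, $z$ is an interior point of $\Omega$ and $x=\nabla f(z)$. Conjugating the last inequality, we obtain

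$$R_z(\theta v)\le\theta\,\Pi^*(v)\quad\text{for all }v.\tag{9}$$

It remains to bound $\Pi^*$. Let $\mu$ be the probability measure on $\Omega$ with density proportional to $\exp(-R_z(\zeta-z)/t)$. Its mean is $c=\nabla P(x)$, and $\Pi(k)=t\log\int e^{\langle k,\zeta-c\rangle/t}d\mu$. If $\rho\mu$ is a probability measure with mean $c+v$, Jensen's inequality gives

$$\Pi^*(v)\le t\int\rho\log\rho\,d\mu\le t\int(\rho-1)^2d\mu.\tag{10}$$

Take $h$ as in (8) and put $\eta:=1/(N+1)$. The map $\zeta\mapsto(1-\eta)\zeta+\eta(z+h)$ sends $\Omega$ into itself and increases $R_z(\zeta-z)$ by at most $\eta t$. The image of $\mu$ under this map therefore has a density $\rho_h\le(1-\eta)^{-N}e^\eta<5$ with respect to $\mu$.

For $|\tau|\le1/5$, the function $\rho:=1+\tau(\rho_h-\rho_0)$ is a probability density with mean $c+\tau\eta h$, and $\int(\rho-1)^2d\mu\le10\tau^2$. By (9) and (10),

$$R_z(\theta\tau\eta h)\le10\,\theta\tau^2t.$$

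With $s=\theta\tau\eta$ this is (8), since $1/\lambda\le\theta\eta/5$. ∎

### 3.2. Bounding the remainder at all levels

We call *gauge* a nonincreasing function $\Lambda:\,]0,1]\to\,]0,+\infty[$.

**Theorem 3.2.** *Let $\Lambda$ be a gauge satisfying (4). For almost every $z\in O$ and every $r>0$, the following holds for all small $t>0$. If $\|h\|\le r$ and $R_z(h)\le t$, then*

$$R_z(sh)\le\Lambda(t)s^2t\quad\text{for }|s|\le1/\Lambda(t),\qquad\text{and}\qquad\langle H_zh,h\rangle\le2\Lambda(t)t.\tag{11}$$

*Proof.* Fix a closed ball $\Omega\subset O$. By (4), $\sum_j1/\Lambda(2^{-j})<+\infty$. Proposition 3.1 and the Borel–Cantelli lemma then show the following for almost every $z\in\operatorname{int}\Omega$. For every rational $\varepsilon>0$, property (8) holds with level $2^{-j}$ and $\lambda=\varepsilon\Lambda(2^{-j})$, for all large $j$.

Choose $a\in\,]0,1]$ such that the ball of centre $z$ and radius $ar$ lies in $\Omega$, and take $\varepsilon\le a^2/2$. For $2^{-j-1}<t\le2^{-j}$, apply (8) to the vector $ah$ and the scalar $s/a$. This gives the first inequality in (11). The second follows by letting $s\to0$. ∎

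We now pass to the conjugate.

**Corollary 3.3.** *Let $\varphi$ be a finite-valued convex function and $\Lambda$ a gauge satisfying (4). For almost every $g\in\operatorname{dom}\varphi^*$ and all small $k\ne0$,*

$$D(ak)\ge\frac{a^2D(k)}{\Lambda(D(k))}\quad\text{for }-1\le a\le1,\tag{12}$$

$$D(k)\le\tfrac12\Lambda(D(k))\,\langle Ak,k\rangle\quad\text{if }k\in U.\tag{13}$$

*Proof.* The set $\{R_g\le1\}$ is bounded because $\varphi$ is finite-valued. We may therefore apply Theorem 3.2 at $g$, with the gauge $\Lambda/4$ and no restriction on $\|h\|$.

Let $t:=D(k)>0$ and take $d\in\partial D(k)$. Then $\langle d,k\rangle\ge t$ and $R_g(d)=\langle d,k\rangle-t$. Hence $h:=td/\langle d,k\rangle$ satisfies $\langle h,k\rangle=t$ and $R_g(h)\le t$. With $s=2a/\Lambda(t)$, Fenchel's inequality and (11) give

$$D(ak)\ge sat-\tfrac14\Lambda(t)s^2t=a^2t/\Lambda(t).$$

If $k\in U$, the Cauchy–Schwarz inequality gives $t^2\le\langle H_gh,h\rangle\langle Ak,k\rangle\le\frac12\Lambda(t)t\langle Ak,k\rangle$. ∎

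Inequality (12) is a quadratic growth condition in which the level sets of $D$ play the role of the unit ball. For $a=-1$, it says that $D$ is even up to the factor $\Lambda$, uniformly in the direction.

To relate this to the Moreau–Yosida regularization, apply the corollary to $\varphi+\frac12\|\cdot\|^2$. Let $p$ be the proximal mapping of $\varphi$ and let $\alpha>1$. For almost every $\xi\in\mathbb R^N$ and all small $k\ne0$ in the range of $p'(\xi)$,

$$\varphi(p(\xi)+k)\le\varphi(p(\xi))+\langle\xi-p(\xi),k\rangle+\|k\|^2\log^\alpha(1/\|k\|).$$

### 3.3. Sharpness of the integral test

**Theorem 3.4.** *Let $N\ge2$ and let $\Lambda$ be a gauge for which the integral in (4) diverges. There is a convex function $\varphi$, with both $\varphi$ and $f=\varphi^*$ finite-valued, such that for almost every $g$ in the slab $\{0<g_2<1\}$,*

$$\limsup_{h\to0,\ R_g(h)>0}\frac{\langle H_gh,h\rangle}{\Lambda(R_g(h))R_g(h)}=+\infty,\qquad\limsup_{k\to0,\ k\in U}\frac{D(k)}{\Lambda(D(k))\langle Ak,k\rangle}=+\infty.$$

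*Proof.* We may assume $\Lambda\ge1$. It suffices to treat $N=2$, and then to add $\frac12\|\cdot\|^2$ in the remaining variables.

*Step 1: the scales.* Put $L_n:=100^{-n}$ and $t_n:=L_n^3$, so that $\sum1/\Lambda(t_n)=+\infty$. We choose successive finite blocks of integers $J_1<J_2<\cdots$. For $n\in J_m$ we set

$$\lambda_n:=100\cdot4^m\Lambda(t_n),\qquad\ell_n:=L_n/\lambda_n,\qquad\beta_n:=(2^{-m-1}\lambda_nL_n)^{1/2},\qquad\omega_n:=\beta_n/L_n^2.$$

The blocks are required to satisfy

$$\frac1{100}\le\sum_{n\in J_m}\frac1{\lambda_n}\le\frac1{50},\qquad\max_{J_{m+1}}\beta_n\le\frac1{13}\min_{J_m}\beta_n.\tag{14}$$

Such a choice is possible. Indeed, for fixed $m$, the series $\sum1/\lambda_n$ still diverges when restricted to those $n$ with $\lambda_n\le n^2$, and for these $n$ we have $\beta_n\le n10^{-n}$.

*Step 2: the function.* A *cell* of level $n$ is an interval $I=[iL_n,(i+1)L_n]\subset[0,1]$ with $i$ an integer. If $n\in J_m$, its *nodes* are $\eta_j:=iL_n+j\ell_n$ for $j=1,\dots,5$, and its *core* is $[\eta_1,\eta_5]$. By induction on $n$, we call such a cell *active* if

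- its interior contains no node of an active cell of smaller level, and
- it is not contained in the core of an active cell of smaller level in the same block.

The cores of the active cells of one block are then disjoint. To each active cell we attach the function

$$W_I(p,\eta):=L_n^2\Big[4\sum_{j=1}^5(\eta-\eta_j)_++(\ell_n-|\eta-\eta_2|)_+\sin\omega_np+(\ell_n-|\eta-\eta_4|)_+\cos\omega_np\Big].$$

It is nonnegative and convex in $\eta$. Its five jumps of slope are each at least $2L_n^2$, and their sum is $20L_n^2$. It depends on $p$ only when $\eta$ is in the core. Moreover $|\partial_p^2W_I|\le2^{-m-1}$, and $\partial_pW_I$ is $\beta_n$-Lipschitz in $\eta$.

It follows that $W:=\sum_IW_I+\operatorname{dist}(\eta,[0,1])^2$ is finite and convex in $\eta$, bounded and $C^2$ in $p$, and that $|\partial_p^2W|\le\frac12$. Define

$$f(\xi,\eta):=\max_p\big\{p\xi-\tfrac12p^2+W(p,\eta)\big\}.$$

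This function is convex, finite-valued and superlinear, so $\varphi:=f^*$ is finite-valued. The maximum is attained at $p$ exactly when $\xi=X_p(\eta):=p-\partial_pW(p,\eta)$. At such a point, $\partial_\xi f=p$ and $\partial_\xi^2f\ge\frac23$.

*Step 3: the points.* Fix $p$. In each active cell of level $n\in J_m$, select $]\eta_1,\eta_2[$ if $|\cos\omega_np|\ge1/\sqrt2$, and $]\eta_3,\eta_4[$ otherwise. Let $E_m(p)$ be the union of these disjoint intervals.

Fix a cell $I_0$, and take $n\in J_m$ with $m$ large. Among the cells of level $n$ in $I_0$, nodes exclude a proportion at most $5/99+o(1)$, and cores exclude a proportion at most $4/50$. So at least half of them are active, and (14) gives $|E_m(p)\cap I_0|\ge|I_0|/200$. The same bound then holds for $\limsup_mE_m(p)$. Since $I_0$ is arbitrary, this set has full measure in $[0,1]$, by the density theorem.

The homeomorphism $(p,\eta)\mapsto(X_p(\eta),\eta)$ is bi-Lipschitz in $p$ for each $\eta$. By Fubini's theorem, almost every point of the slab is therefore a regular point $g=(X_p(\eta),\eta)$, where $\eta$ is not a node and belongs to infinitely many sets $E_m(p)$.

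*Step 4: the estimate.* Fix such a $g$ and such an $m$, and write $H=H_g$. Let $I$, of level $n\in J_m$, be the active cell whose selected interval contains $\eta$. Let $\eta'$ be its right endpoint, and put

$$h=(h_1,h_2):=\big(X_p(\eta')-X_p(\eta),\ \eta'-\eta\big).$$

Then $R_g(h)$ is the first-order remainder of $W(p,\cdot)$ between $\eta$ and $\eta'$. Only nodes of level at least $n$ contribute to it, and the node $\eta_5$ of $I$ does contribute. Hence

$$t_n\le R_g(h)\le\sum_{j\ge n}\frac{L_n}{L_j}\,20L_j^2\,L_n\le21t_n.\tag{15}$$

Write $X_p=p-\sum_iS_i$, where $S_i$ collects the terms $\partial_pW_{I'}$ of the active cells $I'$ of block $i$. The Lipschitz constants of the $S_i$ are summable, so $b:=X_p'(\eta)$ exists. Furthermore, $bh_2-h_1$ is the sum of the first-order remainders of the $S_i$ between $\eta$ and $\eta'$. We estimate these in turn.

- For $i<m$ the remainder vanishes, since $S_i$ is affine on $I$.
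- For $i=m$ we have $S_m(\eta')=0$. The remainder has absolute value $\beta_n|\cos\omega_np|(\eta'-\eta_1)$ or $\beta_n|\sin\omega_np|(\eta'-\eta_3)$, according to the interval selected. In both cases this is at least $\frac23\beta_nL_n$.
- For $i>m$, by (14), the remainders add up to at most $\frac16\beta_nL_n$ in absolute value.

Thus $|h_1-bh_2|\ge\frac12\beta_nL_n$. Since $\partial_\xi f$ is constant along the graph of $X_p$, fact (A) gives $H_{11}b+H_{12}=0$. Using $H\succeq0$, $H_{11}\ge\frac23$ and (15), we get

$$\langle Hh,h\rangle\ge H_{11}(h_1-bh_2)^2\ge2^m\Lambda(t_n)t_n\ge\frac{2^m}{21}\Lambda(R_g(h))R_g(h).$$

As $h\to0$ when $m\to\infty$, the first assertion is proved.

For the second, take $k:=2R_g(h)Hh/\langle Hh,h\rangle\in U$. Then

$$D(k)\ge\langle h,k\rangle-R_g(h)=R_g(h),\qquad\langle Ak,k\rangle=\frac{4R_g(h)^2}{\langle Hh,h\rangle}\le\frac{84}{2^m}\,\frac{R_g(h)}{\Lambda(R_g(h))}.$$

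So $k\to0$, and the conclusion follows because $t/\Lambda(t)$ is increasing. ∎

## 4. A tangential normal form

We now turn from bounds to exact developments. For a positive semidefinite matrix $H_0$, a number $\varepsilon>0$ and an integer $m\ge1$, let $G(H_0,\varepsilon,m)$ be the set of regular points $z$ such that

$$\big|R_z(h)-\tfrac12\langle H_0h,h\rangle\big|\le\varepsilon\|h\|^2\quad\text{for }\|h\|\le1/m.\tag{16}$$

On this measurable set, $\|H_z-H_0\|\le2\varepsilon$. For each $\varepsilon$, countably many such sets cover all regular points.

### 4.1. On the error term in Alexandrov's theorem

At a regular point, $\Delta_uf(z+h)=\langle H_zu,u\rangle+o(\|u\|^2+\|h\|^2)$. Almost everywhere, $\|h\|^2$ can be replaced by a second difference of $f$, which is much smaller in the directions where $f$ is flat.

**Theorem 4.1.** *For almost every $z\in O$ and every $\sigma\in\,]0,1]$,*

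$$\Delta_uf(z+h)=\langle H_zu,u\rangle+o\big(\|u\|^2+\Delta_{\sigma h}f(z+h)\big)\quad\text{as }(u,h)\to0.\tag{17}$$

*Proof.* Fix $\sigma$, a number $\varepsilon\le1/8$, a set $G=G(H_0,\varepsilon,m)$ and a closed ball $Q\subset O$. Let $E$ be given by Lemma 2.1 with $\kappa=\varepsilon$, and let $z\in(G\cap\operatorname{int}Q)\setminus E$. For small $(u,h)$ with $u\ne0$, put $w:=z+h$ and $t:=\|u\|^2+\Delta_{\sigma h}f(w)$. Then $\sigma(w-z)\in B(w,t)$, so some $e$ satisfies (6).

Convexity of $f$ gives

$$\Delta_uf(y)\le\tfrac12\Delta_uf(y-e)+\tfrac12\Delta_uf(y+e)+\Delta_ef(y).$$

At the three points $w-e$, $w+e$, $w+2e$, the quantity $\Delta_uf$ differs from $\langle H_0u,u\rangle$ by at most $2\varepsilon\|u\|^2$. Taking first $y=w$ and then $y=w+e$, we find

$$-8\varepsilon t\le\Delta_uf(w)-\langle H_0u,u\rangle\le3\varepsilon t.$$

Hence $|\Delta_uf(w)-\langle H_zu,u\rangle|\le10\varepsilon t$.

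Let $Y$ be the set of $z\in G$ at which this last inequality fails for arbitrarily small $(u,h)$. We have shown that $|Y\cap Q|\le C|Q\setminus G|$ for every $Q$, with $C$ independent of $Q$. Thus $Y$ has outer density zero at each density point of $G$, and so $Y$ is null. It is enough to consider countably many $\sigma$, $\varepsilon$ and $G$. ∎

### 4.2. An exact bound in measure

By Theorem 3.4, the inequality $R_z(h)\ge(\frac12-o(1))\langle H_zh,h\rangle$ can fail on a set of positive measure. At any one level, however, it nearly holds at most points. For regular $z$, set

$$d(z,\delta,t):=t^{-1/2}\sup\Big\{\langle H_zh,h\rangle^{1/2}-(2R_z(h))^{1/2}:\ \|h\|\le\delta,\ R_z(h)\le t\Big\}.$$

**Proposition 4.2.** *For every bounded measurable $K\subset O$ and every $\gamma>0$,*

$$\lim_{\delta\downarrow0}\ \sup_{t>0}\ \big|\{z\in K:\ d(z,\delta,t)>\gamma\}\big|=0.$$

The idea is to undo a Moreau–Yosida regularization, in the manner of [11]. This magnifies the nonzero eigenvalues of the Hessian, whereas the constant in Proposition 3.1 stays the same.

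*Proof.* Fix $\eta\in\,]0,\frac12]$. We show that, for $\delta$ small and independent of $t$, we have $d\le7\eta$ outside a subset of $K$ of measure at most $C_N(1+|K|)\eta$.

*Step 1: localization.* After removing a set of measure at most $\eta$, we may assume that the points of $K$ are regular, and that the nonzero eigenvalues of $H_z$ are at least some $c>0$ on $K$. Put $\varepsilon:=c\eta^3/24$. Let $C$ be the constant of Lemma 2.1 for $\kappa=\eta^2/2$ and $\sigma=\eta$.

By the density theorem and Vitali's covering theorem, $K$ is covered up to measure $\eta$ by finitely many disjoint closed balls $Q\subset O$, of total measure at most $|K|+1$, with the following property. To each $Q$ corresponds a set $G=G(H_0,\varepsilon/10,m)$ such that

$$\operatorname{diam}Q\le\frac1{2m},\qquad C|Q\setminus G|\le\eta|Q|.$$

We work in one of these balls, and set $M:=H_0+\varepsilon I$.

*Step 2: an auxiliary function.* Let $z$ and $z'=z+h$ belong to $G\cap Q$. By (16), the tangent planes of $f-\frac12\langle H_0\cdot,\cdot\rangle$ at $z$ and $z'$ differ by at most $\frac\varepsilon2\|h\|^2$ on the ball of centre $z$ and radius $\|h\|$. Hence

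$$\|\nabla f(z')-\nabla f(z)-H_0h\|\le\tfrac\varepsilon2\|h\|.\tag{18}$$

The vector $v:=M^{-1}(\nabla f(z')-\nabla f(z))$ thus has norm at most $1/m$. By (16) at $z'$,

$$0\le R_z(h-v)=R_z(h)-\langle Mv,v\rangle+R_{z'}(-v)\le R_z(h)-\tfrac12\langle Mv,v\rangle.\tag{19}$$

Put $Tz:=z-M^{-1}\nabla f(z)$, and define the finite-valued convex function

$$\tilde f(y):=\sup_{z\in G\cap Q}\Big\{f(z)-\tfrac12\langle M^{-1}\nabla f(z),\nabla f(z)\rangle+\langle\nabla f(z),y-Tz\rangle\Big\}.$$

At $y=Tz'$, the term indexed by $z'$ exceeds the term indexed by $z$ by the right-hand side of (19). Therefore $\nabla f(z)\in\partial\tilde f(Tz)$ for all $z\in G\cap Q$, and the corresponding remainder satisfies

$$\tilde R_{Tz}(Tz'-Tz)=R_z(h)-\tfrac12\langle Mv,v\rangle,\qquad Tz'-Tz=h-v.\tag{20}$$

By (18), the map $\varepsilon^{-1}MT$ differs from the identity by a $\frac12$-Lipschitz map. Its inverse is thus $2$-Lipschitz, and its image lies in a ball $Q'$ whose radius is three times that of $Q$. Apply Proposition 3.1 to $\tilde f$ on $\Omega=\varepsilon M^{-1}Q'$, with level $3t$ and $\lambda=1/\eta$. Its conclusion holds at $Tz$ for all $z\in G\cap Q$ outside a set of measure at most $C_N\eta|Q|$.

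*Step 3: increments that end in $G$.* Let $z\in K\cap\operatorname{int}Q$ be such a point, and assume that it is a density point of $G$. Write $H=H_z$, so that $0\preceq M-H\preceq2\varepsilon I$. Let $z+h\in G\cap Q$ with $R_z(h)\le3t$. By (20) and (8),

$$\tilde R_{Tz}(s(h-v))\le3s^2t/\eta\quad\text{for small }s.$$

Given $a\in\mathbb R^N$, choose points $z_s=z+sa+o(s)$ in $G\cap Q$. The subgradient inequality at $Tz_s$ gives

$$\tilde R_{Tz}(s(h-v))\ge\big\langle\nabla f(z_s)-\nabla f(z),\ s(h-v)-(Tz_s-Tz)\big\rangle.$$

Divide by $s^2$, let $s\downarrow0$ and use (A). Since

$$H-HM^{-1}H=(M-H)-(M-H)M^{-1}(M-H)\preceq2\varepsilon I,$$

we obtain $3t/\eta\ge\langle a,H(h-v)\rangle-2\varepsilon\|a\|^2$. Maximizing over $a$ gives $\|H(h-v)\|^2\le24\varepsilon t/\eta$. By the choice of $c$ and $\varepsilon$, it follows that $\langle H(h-v),h-v\rangle\le\eta^2t$. On the other hand, $\langle Hv,v\rangle\le2R_z(h)$ by (19). Consequently

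$$\langle Hh,h\rangle^{1/2}\le(2R_z(h))^{1/2}+\eta\sqrt t.\tag{21}$$

*Step 4: arbitrary increments.* Suppose in addition that $z$ lies outside the set $E$ of Lemma 2.1, and at distance more than $\delta$ from $\partial Q$. For small $\delta$, this excludes a further set of measure at most $2\eta|Q|$.

Let $\|h\|\le\delta$ and $R_z(h)\le t$, and put $w:=z+(1-\eta)h$. The points $w\pm\eta(w-z)$ lie on the segment $[z,z+h]$, so $\eta(w-z)\in B(w,2t)$. Lemma 2.1 provides $e$ with $w\pm e\in G\cap Q$ and $\Delta_ef(w)\le\eta^2t$. The increments $h_\pm:=(1-\eta)h\pm e$ satisfy

$$R_z(h_+)+R_z(h_-)\le2R_z(h)+\eta^2t\le3t.$$

Averaging (21) over $h_+$ and $h_-$, we get

$$(1-\eta)\langle Hh,h\rangle^{1/2}\le(2R_z(h))^{1/2}+2\eta\sqrt t.$$

Hence $d(z,\delta,t)\le7\eta$. ∎

### 4.3. The Hessian along a face

**Theorem 4.3.** *Let $\varphi$ be a finite-valued convex function. For almost every $g\in\operatorname{dom}\varphi^*$, there is an affine map $z\mapsto A(z)$ from $\operatorname{aff}F(g)$ to the symmetric operators on $U$, positive definite on $\operatorname{ri}F(g)$, with the following property. For all $z$ in a dense subset of $\operatorname{ri}F(g)$ that contains $g$, the point $z$ is regular, satisfies (17), and*

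$$\operatorname{range}H_z=U,\qquad(H_z|_U)^{-1}=A(z).$$

*Proof.* The map $F$ is upper semicontinuous on the set where $f$ is differentiable, hence Borel for the Hausdorff distance. By Lusin's theorem, almost all of $O$ is covered by countably many compact sets $K$, on each of which $F$ has constant dimension and a modulus of continuity $\omega_K$.

For each $K$, Proposition 4.2 and the Borel–Cantelli lemma provide a sequence $t_j\downarrow0$ such that

$$d\big(z,\omega_K(\sqrt{t_j}),t_j\big)\to0\quad\text{for almost every }z\in O.\tag{22}$$

Let $Z$ be the set of regular points that satisfy (17), satisfy (22) for every $K$, and are density points of some $K$. It has full measure. By (N) and Lemma 2.2, for almost every $g$ the set $Z':=Z\cap\operatorname{ri}F$ contains $g$ and is dense in $F:=F(g)$. The function $f$ has the same tangent plane at all points of $Z'$.

Let $z,z'\in Z'$, and write $z=\alpha z'+(1-\alpha)z''$ with $\alpha\in\,]0,1]$ and $z''\in F$. Then $R_z(\alpha h)\le\alpha R_{z'}(h)$, so $\alpha H_z\preceq H_{z'}$. By symmetry, all these Hessians have the same range $U$. This range is orthogonal to $F-g$. For $z\in Z'$, put $A(z):=(H_z|_U)^{-1}$.

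If $n:=\dim F$ is zero, nothing remains to be proved. Otherwise, take affinely independent points $z_0,\dots,z_n\in Z'$, and a point $z=\sum\alpha_iz_i\in Z'$ in the relative interior of their simplex. We claim that, for $u\in U$,

$$\langle H_zu,u\rangle=\min\Big\{\sum\alpha_i\langle H_{z_i}u_i,u_i\rangle:\ u_i\in U,\ \sum\alpha_iu_i=u\Big\}.\tag{23}$$

The inequality $\le$ follows from $R_z(s\sum\alpha_iu_i)\le\sum\alpha_iR_{z_i}(su_i)$.

For the converse, we may assume by homogeneity that $u$ is small. Let $K$ have $z$ as a density point, and let $(t_j)$ be its sequence. Choose points

$$z^j=z+\sqrt{t_j}\,(u+o(1))\in K,$$

and then points $z_i+h_i^j\in F(z^j)$ with $\|h_i^j\|\le\omega_K(\sqrt{t_j})$. For large $j$, these $n+1$ points span $\operatorname{aff}F(z^j)$, and the barycentric coordinates $\alpha_i^j$ of $z^j$ tend to $\alpha_i$. Since $f$ is affine on $F(z^j)$,

$$\sum_i\alpha_i^jR_{z_i}(h_i^j)=R_z(z^j-z)=t_j\big(\tfrac12\langle H_zu,u\rangle+o(1)\big).$$

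As $u$ is small, each $R_{z_i}(h_i^j)$ is at most $t_j$. Let $u_i^j$ be the orthogonal projection of $h_i^j/\sqrt{t_j}$ onto $U$. Using (22) at each $z_i$, and $U\perp F-g$, we obtain

$$\sum_i\alpha_i^j\langle H_{z_i}u_i^j,u_i^j\rangle\le\langle H_zu,u\rangle+o(1),\qquad\sum_i\alpha_i^ju_i^j=u+o(1).$$

The $u_i^j$ are therefore bounded, and passing to a subsequence proves (23).

The minimum in (23) equals $\langle(\sum\alpha_iA(z_i))^{-1}u,u\rangle$, so $A(z)=\sum\alpha_iA(z_i)$. Thus $A(\cdot)$ agrees with a positive definite affine map on the part of $Z'$ inside each such open simplex. These simplices cover the connected set $\operatorname{ri}F$. Since $Z'$ is dense, two overlapping simplices give the same affine map. ∎

### 4.4. The limits of the remainder

We call *blow-up* of $D$ any epi-limit $D_\infty$ of functions

$$D_j:=D(B_j\,\cdot)/t_j,\qquad t_j\downarrow0,\quad B_j\text{ linear and invertible},$$

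such that $D_\infty$ has bounded level sets and a domain with nonempty interior.

For $g\in O$, every sequence $t_j\downarrow0$ has a subsequence that produces a blow-up. Indeed, by John's theorem we can choose $B_j$ so that $\{D_j\le1\}$ lies between concentric balls of radii $1$ and $N$. We then extract an epi-convergent subsequence [17, Theorem 7.6].

**Theorem 4.4.** *Let $\varphi:\mathbb R^N\to\mathbb R$ be convex. For almost every $g\in\operatorname{dom}\varphi^*$, with the notation (1), every blow-up $D_\infty$ of $D$ has the following form. There are*

- *a linear isomorphism $k\mapsto(y,w)$ from $\mathbb R^N$ onto $U\times V$, for some subspace $V$,*
- *a homogeneous quadratic map $q:U\to V$,*
- *a closed convex function $\psi:V\to[0,+\infty]$ with $\psi(0)=0$,*

*all of which may depend on the blow-up, such that*

$$D_\infty(k)=\tfrac12\langle Ay,y\rangle+\psi\big(w-q(y)\big).$$

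*If $\varphi$ is differentiable at the minimizer $x$, one can take $q=0$.*

*Proof.* Take $g$ as in Theorem 4.3 and put $F:=F(g)$. Set

$$C_j:=t_jB_j^{-\top},\qquad L_j:=\sqrt{t_j}\,C_j^{-1},\qquad\Gamma_j:=D_j^*=R_g(C_j\,\cdot)/t_j.$$

By (E), $\Gamma_j$ epi-converges to $\Gamma:=D_\infty^*$, and converges locally uniformly on $W:=\operatorname{int}\operatorname{dom}\Gamma$. We have $\Gamma\ge0$ and $\Gamma(0)=0$. Also $0\in W$, because $D_\infty$ has bounded level sets.

*Step 1: the linear maps.* For large $j$, the map $C_j$ sends a fixed ball around $0$ into the bounded set $\{R_g\le1\}$. So $(C_j)$ is bounded.

The $D_j$ are eventually uniformly bounded on some ball. By Fenchel's inequality, a sequence $(v_j)$ is therefore bounded as soon as $\Gamma_j(v_j)$ and $\Gamma_j(-v_j)$ are. This applies to $v_j=L_ju$, because $g$ is regular. It also applies to $v_j=C_j^{-1}h$ when $g\pm h\in F$. Since $g\in\operatorname{ri}F$, the sequence $C_j^{-1}h$ is bounded for every $h\in\operatorname{span}(F-g)$.

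After extraction, $C_j\to C$ and $L_j\to L$, with $CL=0$. For $v\in W$ we have $R_g(C_jv)\to0$, and so $g+Cv\in F$. Together with the preceding paragraph, this shows that the range of $C$ is exactly $\operatorname{span}(F-g)$. Hence $v\mapsto g+Cv$ is an open map from $W$ into $\operatorname{ri}F$. The operator

$$A_v:=A(g+Cv)$$

is thus positive definite on $W$ and affine in $v$. Moreover $A_0=A$ and $A_{v+Lu}=A_v$.

*Step 2: second differences.* For a dense set of $v\in W$, the point $z:=g+Cv$ belongs to the dense subset of Theorem 4.3. Fix such a $v$ and put $h_j:=(C_j-C)v\to0$. Then

$$z+h_j\pm\sigma h_j=g+C_j\big(v\pm\sigma(v-C_j^{-1}Cv)\big).$$

The sequence $C_j^{-1}Cv$ is bounded. For a small fixed $\sigma>0$, the arguments of $C_j$ thus stay in a compact subset of $W$, and $\Delta_{\sigma h_j}f(z+h_j)=O(t_j)$.

Let $u\in U$, and apply (17) at $z$ to the pair $(\sqrt{t_j}\,u,h_j)$. We get

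$$\Gamma_j(v+L_ju)+\Gamma_j(v-L_ju)-2\Gamma_j(v)\to\langle A_v^{-1}u,u\rangle.$$

Since $\Gamma_j\ge0$, epi-convergence gives $v+LU\subset\operatorname{dom}\Gamma$, and therefore $W+LU=W$. Passing to the limit and using continuity in $v$, we obtain

$$\Delta_{Lu}\Gamma(v)=\langle A_v^{-1}u,u\rangle\quad\text{for all }v\in W,\ u\in U.$$

So $u\mapsto\Gamma(v+Lu)$ is a quadratic function on $U$ with Hessian $A_v^{-1}$. Calling $\chi(v)\ge0$ its minimum value and $-b(v)\in U$ its minimizer, we have

$$\Gamma(v+Lu)=\chi(v)+\tfrac12\big\langle A_v^{-1}(u+b(v)),\,u+b(v)\big\rangle.\tag{24}$$

*Step 3: the map $b$ is linear.* For every $y\in U$, the function

$$v\mapsto\min_{u\in U}\{\Gamma(v+Lu)-\langle y,u\rangle\}=\chi(v)+\langle y,b(v)\rangle-\tfrac12\langle A_vy,y\rangle$$

is convex on $W$. Its last term is affine in $v$, so $\chi+\langle y,b\rangle$ is convex for every $y\in U$. Letting $y$ go to infinity in opposite directions, we see that $b$ is affine.

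From $\Gamma(0)=0$ we get $\chi(0)=0$ and $b(0)=0$. Thus $b$ extends to a linear map $\mathbb R^N\to U$. By its definition, $b(v+Lu)=b(v)+u$. Consequently $L$ is injective on $U$, and $\mathbb R^N=LU\oplus V$ with $V:=\ker b$.

*Step 4: conjugation.* Given $k$, let $y$ be the orthogonal projection of $L^\top k$ onto $U$, and let $w$ be that of $k$ onto $V$. By Step 3, $k\mapsto(y,w)$ is an isomorphism. The supremum defining $D_\infty=\Gamma^*$ may be restricted to $W=(W\cap V)+LU$. Then (24) yields

$$D_\infty(k)=\sup_{v\in W\cap V}\big\{\langle w,v\rangle-\chi(v)+\tfrac12\langle A_vy,y\rangle\big\}.$$

Define $q(y)\in V$ by

$$\langle q(y),v\rangle=\tfrac12\langle(A-A_v)y,y\rangle\quad\text{for all }v\in V,$$

and let $\psi$ be the conjugate on $V$ of $\chi+I_{W\cap V}$. This gives the stated formula. We have $\psi\ge0$ because $\chi(0)=0$, and $\psi(0)=0$ because $\chi\ge0$.

Finally, if $\varphi$ is differentiable at $x$, then $F=\{g\}$. In that case $C=0$, and so $q=0$. ∎

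We end with an example showing that Theorem 4.4 does not follow from the usual pointwise hypotheses. Take $\varphi(y,w)=\max\{\frac12y^2,|w|\}$ and $g=0$. Condition (2) holds at $x=0$, and $0\in\operatorname{ri}\partial\varphi(0)$. Near the origin the conjugate is $g_1^2/(2-2|g_2|)$, which has a Hessian of rank one at $0$.

This function is its own blow-up, but it has no normal form. Indeed, the only linear forms whose maximum on $\{\varphi\le t\}$ is proportional to $\sqrt t$ are the multiples of $y$. A normal form would therefore make all the functions $\varphi(y,\cdot)$ translates of one another, up to constants. Yet $\varphi(0,\cdot)$ has a single minimizer, while $\varphi(1,\cdot)$ has an interval of them. By Theorem 4.4, a finite-valued convex function can fail to have the normal form only for a null set of $g$.
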